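# Winding central paths in homogeneous cones of fixed rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Homogeneous cone programming problems of rank six and dimension $n$ are constructed whose central paths cross a quadric $2^{\Omega(n^{1/6})}$ times. So does every curve that follows the path within a prescribed wide neighborhood. A variant of rank nine has a central path of total curvature $2^{\Omega(n^{1/6})}$. The constructions use real data of very large magnitude. In contrast, the number of crossings and the total curvature of the central path are polynomial in $n$ when the rank and a second invariant of the $T$-algebra, its width, are both fixed. This covers the symmetric cones of any fixed rank.

**Key words.** homogeneous cone programming, $T$-algebra, central path, total curvature

**AMS subject classifications.** 90C25, 90C51, 90C60

## 1. Introduction

The rank $r$ of a homogeneous cone is its optimal barrier parameter [10]. Chua [5] used $T$-algebras to design primal-dual algorithms that follow the central path and reduce the duality gap by a factor $\varepsilon$ in $O(\sqrt r\log\frac1\varepsilon)$ iterations. The dimension $n$ of the cone, which can be arbitrarily large for a given rank, does not enter this bound.

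This paper asks whether the rank also controls the shape of the path. *If the rank is fixed, is the number of turns of the central path at most polynomial in the dimension?*

The answer matters for high-order methods. The central path of any one problem is algebraic, so it turns finitely often and then settles into a Puiseux expansion. If it had few turns, one could hope to follow it with a few extrapolation arcs, however small $\varepsilon$ is.

Degrees and curvatures of central paths are bounded for linear programming in [6, 7], and degrees are studied for semidefinite programming in [11]. Allamigeon, Benchimol, Gaubert, and Joswig [1] found linear programs with $3m+1$ inequalities whose central paths have total curvature $\Omega(2^m)$. Allamigeon, Gaubert, and Vandame [3] obtained exponential iteration lower bounds for all self-concordant barriers. In these examples the rank grows with $m$. It has to, because the rank of an orthant or of a semidefinite cone determines its dimension. Zigzagging central paths also occur in low dimension for suitably chosen convex functions [8], but these are not homogeneous cone programs.

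We show that the answer is positive for symmetric cones and negative for homogeneous cones in general.

The positive answer depends on an invariant $\omega$ of the $T$-algebra that we call its width. The central path crosses a hypersurface of degree $d$ at most $(nd)^{O(r^2(\omega+1))}$ times, and its total curvature is at most $n^{O(r^2(\omega+1))}$ (Theorem 1). Every symmetric cone has $\omega\le8$.

The negative answer is the main result. We construct problems of rank six and dimension $O(m^6)$ in which every curve that traverses a prescribed wide neighborhood of the central path crosses a quadric at least $2^m$ times (Theorem 2). The data are real numbers of doubly exponential magnitude. It follows that no method moving along rational arcs in that neighborhood has total degree polynomial in $n$ and $\log\log\frac1\varepsilon$ (Corollary 1). In rank nine we obtain total curvature at least $2^m$ (Corollary 2). Thus superpolynomial winding, as found in [1], occurs on homogeneous cones with a constant barrier parameter.

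Two ingredients of the construction are borrowed. Widely separated scales are used as in [1], and a feasible region is obtained from a factorization of a slack matrix as in [9, 16]. The new ingredient is the factorization itself, which handles $m$ binary digits in a cone whose rank does not depend on $m$.

Section 2 collects facts on $T$-algebras and central paths. Section 3 treats cones of bounded width. Section 4 gives the construction and its consequences.

## 2. Homogeneous cone programming

### 2.1. T-algebras

We follow the notation of [5]. A *$T$-algebra* of rank $r$ is a real algebra $\mathfrak A=\bigoplus_{i,j=1}^r\mathfrak A_{ij}$ with $\mathfrak A_{ij}\mathfrak A_{jk}\subseteq\mathfrak A_{ik}$ and $\mathfrak A_{ij}\mathfrak A_{kl}=\{0\}$ for $j\ne k$. It carries a linear involution with $(ab)^*=b^*a^*$ and $\mathfrak A_{ij}^*=\mathfrak A_{ji}$, and satisfies the following axioms.

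- (I, II) $\mathfrak A_{ii}=\mathbb Re_i$, and $e=\sum_ie_i$ is a unit. We write $a_{ii}=\rho_i(a)e_i$ and $\operatorname{tr}=\sum_i\rho_i$.
- (III, V) $\operatorname{tr}(ab)=\operatorname{tr}(ba)$, and $\langle a,b\rangle=\operatorname{tr}(a^*b)$ is an inner product.
- (IV, VI, VII) $(a_{ij}b_{jk})c_{kl}=a_{ij}(b_{jk}c_{kl})$ in three cases: when $l=i$; when $i\le j\le k\le l$; and when $i\le j\le k$, $l\le k$, and $c_{kl}=(b_{lk})^*$.

Let $\mathfrak T$ be the associative subalgebra of upper triangular elements, and $\mathfrak T_{++}$ the group of those with positive diagonal. Let $\mathfrak H=\{a:a^*=a\}$, $n=\dim\mathfrak H$, and $a_H=a+a^*$. The cones
$$\mathcal K=\{tt^*:t\in\mathfrak T_{++}\},\qquad \mathcal K^\sharp=\{t^*t:t\in\mathfrak T_{++}\}$$
are mutually dual open homogeneous cones in $\mathfrak H$. Every homogeneous cone arises in this way [15]. Every element of $\operatorname{cl}\mathcal K$ has the form $tt^*$ with $t\in\mathfrak T$.

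We use two further facts from [5, section 2].

1. The norm satisfies $\|ab\|\le\|a\|\|b\|$. Equality holds if $a\in\mathfrak A_{ij}$, $b\in\mathfrak A_{jk}$, and $i\le j\le k$.
2. Each $t\in\mathfrak T$ has a quadratic representation $\mathcal Q_t$, a linear map on $\mathfrak H$ whose entries are quadratic in $t$. Its adjoint is $\mathcal Q_{t^*}$, and for $u\in\mathfrak T$,
$$\mathcal Q_t(uu^*)=(tu)(tu)^*,\qquad \mathcal Q_{t^*}(u^*u)=(ut)^*(ut).$$
If $t\in\mathfrak T_{++}$, then $\mathcal Q_t$ is an automorphism of $\mathcal K$ with inverse $\mathcal Q_{t^{-1}}$.

In particular,
$$\langle w^*w,tt^*\rangle=\langle e,\mathcal Q_w(tt^*)\rangle=\|wt\|^2\qquad(w,t\in\mathfrak T).\tag{2.1}$$

### 2.2. The central path and its neighborhoods

Given a subspace $\mathcal L\subseteq\mathfrak H$ and $\hat x,\hat s\in\mathfrak H$, consider the primal-dual pair
$$\inf\{\langle\hat s,x\rangle:x\in(\mathcal L+\hat x)\cap\operatorname{cl}\mathcal K\},\qquad
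\inf\{\langle\hat x,s\rangle:s\in(\mathcal L^\perp+\hat s)\cap\operatorname{cl}\mathcal K^\sharp\}.$$
We call it *strictly feasible* if the two affine spaces meet $\mathcal K$ and $\mathcal K^\sharp$, respectively. In that case, for each $\mu>0$ there is a unique feasible pair of the form
$$x(\mu)=tt^*,\qquad s(\mu)=\mu\,t^{-*}t^{-1},\qquad t\in\mathfrak T_{++}.\tag{2.2}$$
These pairs form the *central path* [5, section 3], which is analytic in $\mu$.

Differentiating the central path equations by means of [5, Proposition 9] gives $\mu\mathcal Q_{t^{-1}}(\dot x)+\mathcal Q_{t^*}(\dot s)=e$, with $\dot x\in\mathcal L$ and $\dot s\in\mathcal L^\perp$. Hence
$$\mu\mathcal Q_{t^{-1}}(\dot x)\ \text{ is the orthogonal projection of $e$ onto }\mathcal Q_{t^{-1}}(\mathcal L).\tag{2.3}$$
If $\hat s\notin\mathcal L^\perp$, then $\dot x$ never vanishes, and the *total curvature* of the primal central path is the length of the curve $\mu\mapsto\dot x/\|\dot x\|$. Otherwise the primal path is a point and its total curvature is zero.

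**Definition 1 (wide neighborhood).** For $\gamma\in(0,1]$, let $\mathcal N(\gamma)$ be the set of feasible pairs $(x,s)\in\mathcal K\times\mathcal K^\sharp$ such that
$$\mathcal Q_w(x)-\gamma\mu e\in\operatorname{cl}\mathcal K,$$
where $s=w^*w$ with $w\in\mathfrak T_{++}$, and $\mu=\langle x,s\rangle/r$.

This set contains the central path. Since $e+h\in\operatorname{cl}\mathcal K$ whenever $h\in\mathfrak H$ and $\|h\|\le1$, it also contains the narrow neighborhood $\|\mathcal Q_w(x)-\mu e\|\le(1-\gamma)\mu$ used in [5].

We need only one property of $\mathcal N(\gamma)$. Its counterpart for linear programming is basic to [2, 3].

**Lemma 1.** *Let $(x,s)\in\mathcal N(\gamma)$ and $\mu=\langle x,s\rangle/r$. If $x'$ is primal feasible and $\langle\hat s,x'\rangle\le\langle\hat s,x\rangle+\mu$, then*
$$\rho_i(x')\le\frac{r+1}{\gamma}\,\rho_i(x)\qquad(1\le i\le r).$$

*Proof.* Write $s=w^*w$ and $\mathcal Q_w(x')=tt^*$. Since $x'-x\in\mathcal L$,
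$$\|t\|^2=\langle s,x'\rangle=\langle s,x\rangle+\langle\hat s,x'-x\rangle\le(r+1)\mu.$$
For every $u\in\mathfrak T$, (2.1) gives
$$\langle u^*u,(r+1)\mu e-tt^*\rangle\ge\|u\|^2\|t\|^2-\|ut\|^2\ge0.$$
Thus $(r+1)\mu e-\mathcal Q_w(x')\in\operatorname{cl}\mathcal K$. Add $\frac{r+1}\gamma(\mathcal Q_w(x)-\gamma\mu e)$ and apply $\mathcal Q_{w^{-1}}$ to get $\frac{r+1}\gamma x-x'\in\operatorname{cl}\mathcal K$. Each $\rho_i$ is nonnegative on $\operatorname{cl}\mathcal K$. $\square$

## 3. Cones of bounded width

**Definition 2 (width).** The *width* of a $T$-algebra is
$$\omega=\max_{i<j<k}\ \min\{\dim\mathfrak A_{ij},\dim\mathfrak A_{jk}\},$$
with $\omega=0$ if $r\le2$.

*Example 1.* The $T$-algebra of a symmetric cone is a direct sum of algebras of rank at most two and of algebras whose off-diagonal spaces have dimension $1$, $2$, $4$, or $8$; see [5, Examples 1 and 2]. Its width is therefore at most $8$.

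We show that a point of the central path can be recovered by linear algebra from $O(r^2(\omega+1))$ numbers. This is in the spirit of Barvinok's treatment of few quadratic equations [4].

**Theorem 1.** *Consider a strictly feasible pair of problems over a cone of dimension $n\ge2$ whose $T$-algebra has rank $r$ and width $\omega$.*

*(i) For every polynomial $g$ of degree at most $d$, where $d\ge1$, the set*
$$\{\mu>0:g(x(\mu),s(\mu),\dot x(\mu))=0\}$$
*has at most $(nd)^{O(r^2(\omega+1))}$ connected components.*

*(ii) The primal central path has total curvature at most $n^{O(r^2(\omega+1))}$.*

*The implied constants are absolute.*

*Proof.* Call a pair $(i,j)$ with $i<j$ *large* if $\dim\mathfrak A_{ij}>\omega$. No index is both the second member of one large pair and the first member of another.

Let $\mathfrak T_1$ be the sum of the spaces $\mathfrak A_{ij}$ over large pairs. Let $\mathfrak T_0$ be its orthogonal complement in $\mathfrak T$, and let $\mathfrak H_0=\{u_H:u\in\mathfrak T_0\}$. Both $\mathfrak T_0$ and $\mathfrak H_0$ have dimension at most $r^2(\omega+1)$.

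For $b\in\mathfrak T_1$ we have $b^2=0$. Both indices of a nonzero component of $bb^*$ are first members of large pairs, so $bb^*\in\mathfrak H_0$. The same argument with second members gives $b^*b\in\mathfrak H_0$.

Moreover, $\mathfrak T\mathfrak T_1\subseteq\mathfrak T_1$. Indeed, if $i\le j<k$, then multiplication by a nonzero element of $\mathfrak A_{ij}$ embeds $\mathfrak A_{jk}$ in $\mathfrak A_{ik}$, so $(i,k)$ is large whenever $(j,k)$ is.

Write the element $t$ in (2.2) as $u+v$ with $u\in\mathfrak T_0\cap\mathfrak T_{++}$ and $v\in\mathfrak T_1$. With $b=u^{-1}v\in\mathfrak T_1$, we have $t=u(e+b)$ and $t^{-1}=(e-b)u^{-1}$. Hence
$$x(\mu)=\mathcal Q_u(e+bb^*+b_H),\qquad s(\mu)=\mu\mathcal Q_{u^{-*}}(e+b^*b-b_H).\tag{3.1}$$

We now treat the quadratic terms as parameters. Let $\Omega$ be the set of all $z=(\mu,u,p,q)$ with $\mu>0$, $u\in\mathfrak T_0\cap\mathfrak T_{++}$, and $p,q\in\mathfrak H_0$. The conditions
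$$\mathcal Q_u(e+p+h)\in\mathcal L+\hat x,\qquad \mu\mathcal Q_{u^{-*}}(e+q-h)\in\mathcal L^\perp+\hat s\tag{3.2}$$
place $h\in\mathfrak H$ in translates of $\mathcal Q_{u^{-1}}(\mathcal L)$ and of its orthogonal complement $\mathcal Q_{u^*}(\mathcal L^\perp)$. They therefore have a unique solution $h(z)$.

Let $b(z)$ be the orthogonal projection of $h(z)$ onto $\mathfrak T_1$, let $t(z)=u(e+b(z))$, and put
$$\mathcal Z=\{z\in\Omega:\ h(z)=b(z)_H,\ \ p=b(z)b(z)^*,\ \ q=b(z)^*b(z)\}.$$
By (3.1), every $\mu>0$ occurs in some $z\in\mathcal Z$. Conversely, if $z\in\mathcal Z$, then (3.2) shows that $t(z)$ is the element $t$ of (2.2).

Call a vector-valued function on $\Omega$ *tame* if it is rational, with numerators and a common denominator of degree $n^{O(1)}$, and the denominator has no zero on $\Omega$. By Cramer's rule, tameness survives a bounded number of sums, products, and inversions of everywhere nonsingular matrices of order $O(n)$. Thus $h(z)$ and $t(z)$ are tame, and so are the expressions for $x$, $s$, and $\dot x$ given by (2.2) and (2.3).

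The part of $\mathcal Z$ on which $g$ vanishes is therefore cut out of $\Omega$ by polynomial equations of degree at most $D=dn^{O(1)}$. Replace each of the $r+1$ strict inequalities $\alpha>0$ defining $\Omega$ by an equation $\alpha\beta^2=1$ in a new variable $\beta$. This gives a real algebraic set in $k=O(r^2(\omega+1))$ variables. By Milnor's bound [13], it has at most $D(2D-1)^{k-1}$ components. The set in (i) is a continuous image of it, which proves (i).

For (ii), assume $\hat s\notin\mathcal L^\perp$. By Crofton's formula, used as in [6, 12], the total curvature is $\pi$ times the average over unit vectors $c$ of the number of zeros of $\mu\mapsto\langle c,\dot x(\mu)\rangle$. For almost every $c$ this analytic function has isolated zeros, and (i) bounds their number. $\square$

## 4. A winding central path in rank six

Throughout this section, $m\ge2$ is an integer, $\gamma\in(0,1]$, and
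$$\theta\ge\max\{64m^2(m+1),\ 10/\gamma\}.\tag{4.1}$$

### 4.1. The cone

Let $V$ be a Euclidean space. Assign the depths $0,1,2,3,3,3$ to the indices $1,\dots,6$, and call $4,5,6$ the *leaves*. Take three copies of $V$, called *slots* $1,2,3$.

If $i$ and $j$ are distinct leaves, put $\mathfrak A_{ij}=\{0\}$. Otherwise, if their depths are $d\le d'$ in some order, let $\mathfrak A_{ij}$ be the tensor product of the slots $d+1,\dots,d'$. The empty product is $\mathbb R$. Thus the upper triangular part is
$$\mathfrak T=\begin{pmatrix}
\mathbb R&V&V^{\otimes2}&V^{\otimes3}&V^{\otimes3}&V^{\otimes3}\\
&\mathbb R&V&V^{\otimes2}&V^{\otimes2}&V^{\otimes2}\\
&&\mathbb R&V&V&V\\
&&&\mathbb R&0&0\\
&&&&\mathbb R&0\\
&&&&&\mathbb R
\end{pmatrix}.$$

The involution is the identity map $\mathfrak A_{ij}\to\mathfrak A_{ji}$. To multiply $a\in\mathfrak A_{ij}$ by $b\in\mathfrak A_{jk}$, contract their common slots and keep the others. If $i$ and $k$ are distinct leaves, the product is zero instead. On $\mathfrak T$ this product is the tensor product.

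**Proposition 1.** *$\mathfrak A$ is a $T$-algebra of rank six. Its norm on each $\mathfrak A_{ij}$ is the Euclidean norm of tensors, and $n=O((\dim V)^3)$.*

*Proof.* The multiplication rule is symmetric in its two factors, so $(ab)^*=b^*a^*$. Diagonal elements act as scalars, and $\rho_i(a_{ij}b_{ji})$ is the Euclidean inner product. This gives Axioms I, II, III, and V.

In Axioms IV, VI, and VII we may assume that all three factors are nonzero. Then at most one leaf occurs among the indices, so all products are given by the contraction rule.

No slot belongs to all three factors. In Axiom IV, each slot belongs to an even number of them. In the other two axioms $i\le j\le k$, so the first two factors have no slot in common. Hence both bracketings contract the same pairs of slots, and they agree. $\square$

### 4.2. A telescoping identity

Let $\Sigma_+$ and $\Sigma_-$ be the sets of sign vectors $(\sigma_0,\dots,\sigma_m)\in\{-1,1\}^{m+1}$ with $\sigma_0=1$ and $\sigma_0=-1$, respectively. Put
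$$\theta_k=\theta^{9^k},\qquad y(\sigma)=\prod_{k=0}^m\theta_k^{3\sigma_k}.$$
The scales are separated in the sense that
$$\prod_{j<k}\theta_j\le\theta_k^{1/8}.\tag{4.2}$$

Define the following functions of $(\sigma,\tau)\in\Sigma_+\times\Sigma_-$:
$$\delta_k=\frac{\sigma_k-\tau_k}2\in\{-1,0,1\},\qquad a_k=\theta_k^4\delta_k,\qquad A=\sum_{k=0}^ma_k^2,$$
$$Z_k=\prod_{j\le k}\theta_j^{6\delta_j},\qquad Z=Z_m=\frac{y(\sigma)}{y(\tau)}.$$
Let $J=\{0,\dots,m\}\times\{1,\dots,4m\}$, and write $a_\iota=a_k$ when $\iota=(k,j)\in J$.

A function on $\Sigma_+\times\Sigma_-$ is *simple* if it has the form $f(\sigma)g(\tau)$. Products of simple functions are simple. The functions $Z_k^{\pm1}$ are simple, and so are the indicators
$$\chi_k^\pm=\tfrac14(1\pm\sigma_k)(1\mp\tau_k)$$
of the events $\delta_k=\pm1$.

**Lemma 2.** *There are simple functions $h_\iota^0,h_\iota^+,h_\iota^-$ $(\iota\in J)$, bounded in absolute value by $1/\theta$, such that*
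$$A+\sum_\iota a_\iota^2h_\iota^0+Z\sum_\iota a_\iota h_\iota^++Z^{-1}\sum_\iota a_\iota h_\iota^-=0.\tag{4.3}$$

*Proof.* The functions $H_k^\pm=\pm\theta_k^4\chi_k^\pm Z_k^{\mp1}$ are simple. Where $\chi_k^\pm\ne0$, (4.2) gives $Z_k^{\mp1}\le\theta_k^{-6+3/4}$. Hence $|H_k^\pm|\le1/\theta$.

Since $\delta_k\chi_k^\pm=\pm\chi_k^\pm$, telescoping gives
$$\begin{aligned}
Z^{\pm1}a_kH_k^\pm&=\theta_k^8\chi_k^\pm(Z_m/Z_k)^{\pm1}\\
&=\theta_k^8\chi_k^\pm+\sum_{l>k}\theta_k^8\chi_k^\pm\Big[(Z_l/Z_k)^{\pm1}-(Z_{l-1}/Z_k)^{\pm1}\Big].
\end{aligned}\tag{4.4}$$
The bracket vanishes when $\delta_l=0$. It is therefore unchanged when multiplied by $\delta_l^2=\theta_l^{-8}a_l^2$. So the $l$th summand is $a_l^2$ times a sum of two simple functions, each bounded by
$$\theta_l^{-8}\,\theta_k^8\prod_{k<j\le l}\theta_j^6\ \le\ \theta_l^{-2}\prod_{j<l}\theta_j^8\ \le\ \frac1\theta.$$

Sum (4.4) over $k$ and both signs. The terms $\theta_k^8\chi_k^\pm$ add up to $A$. For each $l$, we obtain $4l\le4m$ simple functions multiplying $a_l^2$. Take these, padded with zeros, as the $h^0_{(l,j)}$. Take $h^\pm_{(k,1)}=-H_k^\pm$, and $h^\pm_{(k,j)}=0$ for $j>1$. $\square$

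### 4.3. The factorization

From now on, $V$ has an orthonormal basis consisting of vectors $v_\iota$ $(\iota\in J)$ and one further vector $v_\circ$. Let $\mathcal K$ be the cone of the corresponding $T$-algebra of Proposition 1. Its dimension is $O(m^6)$. Put $\eta=1/(4\sqrt m)$.

**Proposition 2.** *There are $x_\sigma\in\mathcal K$ $(\sigma\in\Sigma_+)$, $s_\tau\in\operatorname{cl}\mathcal K^\sharp$ $(\tau\in\Sigma_-)$, and a number $c_0>0$ such that*
$$\rho_4(x_\sigma)=1,\quad \rho_5(x_\sigma)=y(\sigma)^2,\quad\rho_6(x_\sigma)=y(\sigma)^{-2},\quad \operatorname{tr}x_\sigma=c_0+y(\sigma)^2+y(\sigma)^{-2},$$
*and*
$$\langle s_\tau,x_\sigma\rangle=\eta^2(Z^2+Z^{-2})-\kappa,\qquad\text{where }\kappa=\theta^8-1-\eta^2.$$

*Proof.* For $\bullet\in\{0,+,-\}$, factor $h_\iota^\bullet=f_\iota^\bullet(\sigma)g_\iota^\bullet(\tau)$ with both factors bounded by $\theta^{-1/2}$. By (4.1), $|J|/\theta\le\eta^2$. By choosing the $v_\circ$-coordinates, we can therefore complete these numbers to vectors $f^\bullet(\sigma),g^\bullet(\tau)\in V$ of norm exactly $\eta$.

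For any sign vector $\sigma$, and for $\tau\in\Sigma_-$, define
$$B(\sigma)=\frac12\sum_{\iota=(k,j)\in J}\theta_k^4\sigma_k\,v_\iota\otimes v_\iota,\qquad
G^\pm(\tau)=\sum_{\iota\in J\cup\{\circ\}}g_\iota^\pm(\tau)\,v_\iota\otimes v_\iota\otimes v_\iota.$$
Then $\|G^\pm\|=\eta$, and $\|B(\sigma)\|$ does not depend on $\sigma$. The difference
$$E=B(\sigma)-B(\tau)=\sum_{\iota\in J}a_\iota v_\iota\otimes v_\iota$$
satisfies $\eta^2\|E\|^2=4m\eta^2A=A/4$.

Let $\sigma'$ be $\sigma$ with $\sigma_0$ changed to $-1$. Define $x_\sigma=tt^*$, where
$$t=\begin{pmatrix}
1&0&2\eta B(\sigma')&B(\sigma)\otimes f^0&B(\sigma)\otimes f^+&B(\sigma)\otimes f^-\\
&1&0&B(\sigma)&0&0\\
&&2\eta&f^0&f^+&f^-\\
&&&1&0&0\\
&&&&y(\sigma)&0\\
&&&&&y(\sigma)^{-1}
\end{pmatrix}\in\mathfrak T_{++}.$$
The last three rows give the values of $\rho_4,\rho_5,\rho_6$. The formula for $\operatorname{tr}x_\sigma=\|t\|^2$ holds because the norms of all entries other than $t_{55}$ and $t_{66}$ are independent of $\sigma$.

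Define $s_\tau=w^*w$, where $w\in\mathfrak T$ vanishes outside its first row, and that row is
$$\big(1,\ \ g^0,\ \ -B(\tau),\ \ -g^0\otimes B(\tau),\ \ y(\tau)^{-1}G^+,\ \ y(\tau)G^-\big).$$
The only nonzero row of $wt$ is then
$$\big(1,\ \ g^0,\ \ 2\eta(B(\sigma')-B(\tau)),\ \ E\otimes f^0+g^0\otimes E,\ \ E\otimes f^++ZG^+,\ \ E\otimes f^-+Z^{-1}G^-\big).$$

Its first three entries have squared norms $1$, $\eta^2$, and $A-a_0^2=A-\theta^8$. Since $E$ is diagonal and has no $v_\circ$-component, the last three have squared norms
$$\frac A2+2\sum_\iota a_\iota^2h_\iota^0,\qquad
\frac A4+\eta^2Z^2+2Z\sum_\iota a_\iota h_\iota^+,\qquad
\frac A4+\eta^2Z^{-2}+2Z^{-1}\sum_\iota a_\iota h_\iota^-.$$
The six terms add up to $\eta^2(Z^2+Z^{-2})-\kappa$ plus twice the left side of (4.3). The proposition follows from (2.1) and Lemma 2. $\square$

### 4.4. The problem

Let $\mathcal M$ be the linear span of the points $x_\sigma$. We consider
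$$\inf\{\rho_5(x):\ x\in\mathcal M,\ \ \rho_6(x)=1,\ \ x\in\operatorname{cl}\mathcal K\}.\tag{4.5}$$
Here $\hat s=e_5$ and $\mathcal L=\{x\in\mathcal M:\rho_6(x)=0\}$. Although $\mathcal M$ has $2^m$ generators, it lies in a space of dimension $O(m^6)$.

A function *changes sign at least $N$ times* along a curve if it takes nonzero values of alternating signs at $N+1$ successive points.

**Theorem 2.** *Let $m\ge2$ and $\gamma\in(0,1]$, and let $\theta$ satisfy (4.1). Problem (4.5), whose cone has rank six and dimension $O(m^6)$, and its dual are strictly feasible. There are $\mu_{\rm in}>\mu_{\rm out}>0$ with*
$$\log(\mu_{\rm in}/\mu_{\rm out})\le27\cdot9^m\log\theta$$
*that have the following property. Along every continuous curve in $\mathcal N(\gamma)$ that starts with $\mu\ge\mu_{\rm in}$ and ends with $\mu\le\mu_{\rm out}$, the quadratic polynomial*
$$P(x)=\theta^8\rho_4(x)^2-\rho_5(x)$$
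*changes sign at least $2^m$ times. In particular, this holds along the central path.*

*Proof.* By Proposition 2 and linearity, every $x\in\mathcal M$ satisfies
$$\langle s_\tau,x\rangle=\eta^2\big(y(\tau)^{-2}\rho_5(x)+y(\tau)^2\rho_6(x)\big)-\kappa\rho_4(x),\tag{4.6}$$
$$\langle e,x\rangle=c_0\rho_4(x)+\rho_5(x)+\rho_6(x).$$
The points $y(\sigma)^2x_\sigma$ are strictly primal feasible. The element $\kappa e+c_0s_\tau$ lies in $\mathcal K^\sharp$, and acts on $\mathcal L$ as a positive multiple of $\rho_5$. A positive multiple of it is therefore strictly dual feasible.

Suppose that the highest position in which two sign vectors differ is $k$. By (4.2), the one with $+1$ in that position has the larger value of $y$, by a factor of at least $\theta_k^{6-3/4}\ge\theta^5$. Put $M=2^m$, and list the values of $y^4$ as
$$\lambda_1<\lambda_2<\dots<\lambda_{2M},\qquad \lambda_{j+1}\ge\theta^{20}\lambda_j.$$
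Position $0$ is the least significant. Hence the odd levels come from $\Sigma_-$ and the even levels from $\Sigma_+$.

Let $j$ be odd, say $\lambda_j=y(\tau)^4$, and let $x$ be feasible with $\rho_5(x)=\lambda_j$. The left side of (4.6) is nonnegative, and $\kappa\ge\eta^2\theta^8$. Therefore
$$\rho_4(x)\le2\theta^{-8}\sqrt{\lambda_j}\le\theta^{-7}\sqrt{\lambda_j},\tag{4.7}$$
and so $P(x)<0$.

Let $j$ be even, say $\lambda_j=y(\sigma)^4$, and let $(x,s)\in\mathcal N(\gamma)$ with $\rho_5(x)=\lambda_j$. The feasible point $x'=y(\sigma)^2x_\sigma$ has $\rho_5(x')=\lambda_j$ and $\rho_4(x')=\sqrt{\lambda_j}$. Since $(r+1)/\gamma\le\theta$, Lemma 1 gives
$$\rho_4(x)\ge\theta^{-1}\sqrt{\lambda_j},\tag{4.8}$$
and so $P(x)>0$.

Take $\mu_{\rm in}=\lambda_{2M}$ and $\mu_{\rm out}=\lambda_2$. Their ratio is at most $\prod_k\theta_k^{24}\le\theta^{27\cdot9^m}$.

At the start of the curve, Lemma 1 applies to the feasible point of objective value $\lambda_{2M}$, and gives $\rho_5(x)\ge\lambda_{2M}/\theta>\lambda_{2M-1}$. At the end, weak duality and the feasible point of value $\lambda_2$ give $\rho_5(x)\le\lambda_2+r\mu<\lambda_3$.

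The curve thus reaches the objective values $\lambda_{2M-1},\dots,\lambda_3$, and it first reaches them in this order. By (4.7) and (4.8), $P$ changes sign at least $2M-4\ge2^m$ times. $\square$

*Remark 1.* A different barrier does not remove the oscillation. Let $F$ be a $\vartheta$-logarithmically homogeneous self-concordant barrier for $\mathcal K$. For $x'\in\operatorname{cl}\mathcal K$, the local norm of $x'$ at $x$ is at most $\langle-\nabla F(x),x'\rangle$, and the unit local ball about $x$ lies in $\operatorname{cl}\mathcal K$ [14, Chapter 2]. Hence Lemma 1 holds on the central path $s=-\mu\nabla F(x)$ with the constant $\vartheta+1$. The proof above applies to that path whenever $\theta\ge\vartheta+1$.

### 4.5. Path-following and total curvature

**Corollary 1.** *Suppose that the primal part of a curve as in Theorem 2 consists of $N$ arcs, and let $D\ge1$.*

*(i) If every arc has a rational parametrization whose numerators and common denominator have degree at most $D$, then $ND\ge2^{m-1}$.*

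*(ii) If every arc has the form $\alpha\mapsto\sum_{j=1}^D\alpha^{\beta_j}c_j$ on an interval of positive numbers, with real exponents $\beta_j$ and $c_j\in\mathfrak H$, then $ND^2\ge2^m$.*

*Proof.* The zero set of $P$ along the curve has at least $2^m$ components. On each arc, either $P$ vanishes identically or it has finitely many zeros. In case (i) it has at most $2D$ zeros. In case (ii) it is a combination of at most $D(D+3)/2$ powers of $\alpha$, so Descartes' rule of signs allows at most $D(D+3)/2-1\le D^2$ zeros. $\square$

Fix $\gamma$, take the least $\theta$ allowed by (4.1), and put $\varepsilon=\mu_{\rm out}/\mu_{\rm in}$. Then $n=O(m^6)$ and $\log\log\frac1\varepsilon=O(m)$. So $N$ and $D$ cannot both be polynomial in $n$ and $\log\log\frac1\varepsilon$, however the arcs are computed.

**Corollary 2.** *For every $m\ge2$, there is a strictly feasible pair of problems over a homogeneous cone of rank nine and dimension $O(m^6)$ whose primal central path has total curvature at least $2^m$.*

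*Proof.* Take $\gamma=1$. Add to (4.5) a variable $\psi$ and the constraints
$$\begin{pmatrix}\rho_5(x)&\psi\\ \psi&\rho_6(x)\end{pmatrix}\succeq0,\qquad\psi\ge0.$$
The new $T$-algebra is the direct sum of $\mathfrak A$, the real $2\times2$ matrices, and $\mathbb R$. Its ninth diagonal entry is $\psi$.

The new primal problem is strictly feasible, as a small positive $\psi$ shows. If $s$ is strictly feasible for the old dual, then
$$\Big(\tfrac12s,\ \tfrac14\begin{pmatrix}2&-1\\-1&2\end{pmatrix},\ \tfrac12\Big)$$
is strictly feasible for the new one.

We still have $r+1\le\theta$, so the proof of Theorem 2 applies. It gives successive points of the central path with objective values $\lambda_j$, $3\le j\le2M-1$, that satisfy (4.7) for odd $j$ and (4.8) for even $j$. Let $\varphi_j$ and $\psi_j$ be their values of $\rho_4$ and $\psi$.

Raising $\psi_j$ to $\sqrt{\lambda_j}$ preserves feasibility, and the $j$th point has a smaller objective value than the $(j+1)$st. Lemma 1 therefore yields
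$$\theta^{-1}\sqrt{\lambda_j}\le\psi_j\le\sqrt{\lambda_j},\qquad\varphi_j\le\theta\varphi_{j+1}.$$

Consider the plane polygon with vertices $(\varphi_j,\theta^{-4}\psi_j)$, and divide its edge from $j$ to $j+1$ by $\sqrt{\lambda_{j+1}}$. The second coordinate of the result lies in $[\theta^{-5}/2,\theta^{-4}]$. The first is at least $\theta^{-1}/2$ if $j+1$ is even, and has absolute value at most $\theta^{-6}$ if $j+1$ is odd.

The edges thus lie alternately within an angle $2/\theta$ of the two axes. Each of the $2M-5$ exterior angles is at least $\pi/2-4/\theta>3/2$, so their sum exceeds $2^m$.

Let $c$ be diagonal with $\rho_4(c)=\Lambda$, $\rho_9(c)=\theta^{-2}\Lambda$, and all other diagonal entries equal to one. By (2.2), $\mathcal Q_c$ maps the primal central path onto that of the problem with data $\mathcal Q_c(\mathcal L)$, $\mathcal Q_c(\hat x)$, $\mathcal Q_{c^{-1}}(\hat s)$. As $\Lambda\to\infty$, the map $\Lambda^{-2}\mathcal Q_c$ tends to
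$$z\mapsto\rho_4(z)e_4+\theta^{-4}\rho_9(z)e_9.$$
For large $\Lambda$, the transformed path therefore has an inscribed polygon whose exterior angles sum to more than $2^m$. This sum is a lower bound on the total curvature [12]. $\square$

## 5. Conclusion

The rank of a homogeneous cone bounds the number of iterations needed to halve the duality gap, but fixing it does not make the number of turns of the central path polynomial in the dimension. Fixing the width as well does. Three matters are not settled here.

1. We do not determine the least rank in which the behavior of Theorem 2 occurs. Theorem 1 excludes ranks one and two.
2. Our examples have width $\omega=\Theta(m^2)$. They give $2^{\Omega(\sqrt\omega)}$ crossings, whereas Theorem 1 allows $n^{O(\omega)}$ in fixed rank. We do not claim that every cone of large width admits such problems.
3. Corollary 1 concerns methods that move continuously within a wide neighborhood, on data of doubly exponential magnitude. It does not exclude methods that jump over parts of the path.
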